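# Limits of variance reduction for normal-based inference in spatial surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the variance of the Horvitz–Thompson estimator of a spatial total can be reduced without losing the usual inference. We consider all designs that select $n$ distinct points with an inclusion density of order $n$, whatever the dependence between the points. Let $n^{-1/2}\le\delta_n\le1$. Suppose that the error of the normal approximation, or the relative error of some variance estimator, tends to zero and is $O(\delta_n)$ for every fixed non-constant variable with a finite fourth moment. We prove that the variance is then at least of order $n^{-3/2}/\delta_n$ for a dense set of infinitely differentiable variables. In dimensions two to four, a two-stage design with the Yates–Grundy variance estimator attains this bound for every such $\delta_n$. Hence the variance rate $n^{-1}$ of Chauvet, Bouriaud and Duong (2026) cannot be improved for all smooth variables if root-$n$ consistent variance estimation is to be kept. In these dimensions it can be improved to $n^{-3/2}$, and no further, if only consistency and asymptotic normality are kept.

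## 1 Introduction

Design-based inference for a spatial total rests on the Horvitz–Thompson (HT) estimator (Cordy, 1993), a variance estimator and a normal approximation. Chauvet, Bouriaud and Duong (2026), hereafter CBD, justify all three for two-stage sampling with a high-entropy first stage, extending Chauvet and Vallée (2020). They ask for no smoothness of the study variable, only a fourth moment and non-degeneracy conditions. With $n$ sampled points and a fixed number of points per primary sampling unit (PSU), the variance is of order $n^{-1}$. It is estimated with a relative error of order $n^{-1/2}$.

Much smaller variances are obtained by spreading the sample over the territory (Haber, 1966; Stevens and Olsen, 2004; He and Owen, 2016). In the plane, stratification gives a variance $O(n^{-2})$ for smooth variables. Central limit theorems are known for several such designs, under regularity conditions on the variable (Loh, 2003; Barabesi et al., 2012; Bardenet and Hardy, 2020). Nakayama and Tuffin (2024) give sufficient conditions for normality when precision is traded for independent replications. It is natural to ask whether some design combines these fast rates with the generality of CBD.

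The closest negative results concern particular constructions. L'Ecuyer et al. (2010) find non-normal limits for shifted lattices. Nazarov and Sodin (2011) exhibit continuous functions with non-normal fluctuations over the zeros of a Gaussian entire function. Chen (2026) shows that inclusion probabilities of orders one and two do not determine the limit law. The lower bounds of Bakhvalov (1959) and of Aronow and Lopatto (2026) cover all designs, but they concern the worst-case error in the total. To our knowledge, no earlier result gives the variance that valid inference forces on an arbitrary design.

The objective of this paper is to find this variance. First, we show that inference with an error of order $\delta_n$ for all variables with a fourth moment forces a variance of order at least $n^{-3/2}/\delta_n$ on a dense set of smooth variables. Other moment conditions are treated at the same time. Secondly, for two-stage designs on a cube with non-positive first-stage covariances, we show that asymptotic normality imposes the bound on almost all sinusoids. Thirdly, we describe how inference fails when the bound is violated. Finally, we construct a two-stage design that attains the bound in dimensions two to four.

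The proofs use several classical ideas. Random perturbations of the integrand go back to Bakhvalov (1959), their replacement by deterministic ones to Dvoretzky et al. (1951), and perturbations on rarely sampled sets to Bahadur and Savage (1956). Volný (1990) used Baire's theorem to obtain non-normal limits in ergodic theory. Our design is related to the partially systematic sampling of Zinger (1980).

## 2 Notation

The territory is a bounded measurable set $\mathcal F\subset\mathbb R^d$, scaled to have measure one. We write $|E|$ for the measure of $E\cap\mathcal F$ and $\|\cdot\|_p$ for the norm of $L^p(\mathcal F)$. Variables that agree almost everywhere are identified. A variable is *smooth* if it is the restriction to $\mathcal F$ of a $C^\infty$ function on $\mathbb R^d$.

The sample size $n$ tends to infinity along the multiples of a fixed integer. The territory and the variable stay fixed.

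### 2.1 Estimation of a total

A design selects random points $X=(X_1,\dots,X_n)$. Its inclusion density $\pi_n$ is defined by $E\sum_k g(X_k)=\int g\,\pi_n$ for all $g\ge0$. The total, its HT estimator, the error and the variance are

$$\tau_\rho=\int_{\mathcal F}\rho,\qquad \hat\tau_\rho=\sum_{k=1}^n\frac{\rho(X_k)}{\pi_n(X_k)},\qquad T_n(\rho)=\hat\tau_\rho-\tau_\rho,\qquad V_n(\rho)=E\,T_n(\rho)^2 .$$

The *data* are the pairs $(X_k,\rho(X_k))$. A variance estimator $\hat V$ is any measurable function of the data. It need not be quadratic or unbiased.

### 2.2 Accuracy of the inference

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $\hat V\ge0$, the largest coverage error of the one-sided normal confidence bounds is

$$D_n(\rho)=\sup_{z}\left|P\{T_n(\rho)\le z\hat V^{1/2}\}-\Phi(z)\right| .$$

Our lower bounds are proved for the median bias (see Kuchibhotla et al., 2023),

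$$b_n(\rho)=\max\left[0,\;P\{T_n(\rho)<0\}-\tfrac12,\;P\{T_n(\rho)>0\}-\tfrac12\right].$$

Taking $z=0$ gives $b_n\le D_n$. This holds for every $\hat V\ge0$, and also with the true variance in place of $\hat V$.

For the variance estimator, let $RS_n(\rho)=[E\{\hat V/V_n(\rho)-1\}^2]^{1/2}$ be the relative stability, and let

$$R_n(\rho)=\inf\left\{t\ge0:\ P\{|\hat V-V_n(\rho)|>tV_n(\rho)\}\le\tfrac13\right\}.$$

Chebyshev's inequality gives $R_n\le\sqrt3\,RS_n$. Thus lower bounds for $b_n$ and $R_n$ carry over to $D_n$ and $RS_n$.

## 3 Assumptions

### 3.1 Sampling design

- **SD1:** The $n$ points are almost surely distinct. There are constants $0<c_0\le C_0$ such that $c_0n\le\pi_n(x)\le C_0n$ on $\mathcal F$.
- **SD2:** The territory is partitioned into PSUs $u_1,\dots,u_{N_I}$. A sample $S_I$ of fixed size $n_I$ is drawn, with inclusion probabilities such that $\pi_{Iij}\le\pi_{Ii}\pi_{Ij}$ for $i\ne j$. A fixed number $k$ of i.i.d. points is drawn in each PSU, independently across PSUs and of $S_I$. The points in the selected PSUs form the sample.

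Assumption (SD1) places no condition on joint inclusion probabilities. It covers the designs of CBD with a common second-stage sample size, as well as stratified and spatially balanced designs with comparable weights. Among the lower bounds, only Proposition 3 needs (SD2).

### 3.2 Assumptions on the variable and on the inference

For $2\le p<\infty$, let $\mathcal L^p=L^p(\mathcal F)$. Let $\mathcal L^\infty$ be the space of restrictions to $\mathcal F$ of continuous functions on $\mathbb R^d$, with the norm $\|\cdot\|_\infty$. These are Banach spaces in which the polynomials are dense. The moment condition of CBD is the case $p=4$.

Fix a sequence $n^{-1/2}\le\delta_n\le1$. For an error $e_n$ among $b_n$, $D_n$, $R_n$ and $RS_n$, we consider the following accuracy requirement.

- **AC:** For every non-constant $\rho\in\mathcal L^p$, we have $e_n(\rho)\to0$ and $e_n(\rho)=O(\delta_n)$.

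No uniformity in $\rho$ is required. When $\delta_n=1$, (AC) asks only for convergence to zero. The bounds are expressed through

$$v_n=(n\delta_n^2)^{-(1-2/p)}\in(0,1].\tag{1}$$

For $p=4$, we have $v_n/n=n^{-3/2}/\delta_n$.

## 4 Lower bounds

We begin with a finite-sample inequality and then pass to fixed variables.

### 4.1 General designs

**Proposition 1.** *Let $\kappa=1/200$. There is an absolute constant $m_0$ with the following property. Suppose that (SD1) holds, and let $2\le p\le\infty$, $r>0$ and $m_0\le m\le n/8$. Let $\rho\in\mathcal L^2$ satisfy*

$$V_n(\rho)\le\frac{\kappa r^2}{C_0^2\,n}\left(\frac mn\right)^{1-2/p}.\tag{2}$$

*Let $e_n=b_n$, or $e_n=R_n$ for any variance estimator. Then there is a smooth $h$ such that*

$$\|h\|_p\le r,\qquad|\{h\ne0\}|\le2m/n,\qquad e_n(\rho+h)>\kappa m^{-1/2}.$$

The proof is given in Appendix B. The function $h$ consists of many tiny bumps, placed so that the number of sample points falling on them is nearly binomial with mean about $m$. No design can balance every such pattern. Under (2), these few points dominate the error, and the inference is no better than with $m$ independent observations.

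**Proposition 2.** *Suppose that (SD1) holds and that $2\le p\le\infty$. Suppose that (AC) holds for $b_n$, or for $R_n$ with some sequence of variance estimators. Then the smooth variables $\rho$ such that*

$$\liminf_{n\to\infty}\ \frac{n}{v_n}\,V_n(\rho)>0\tag{3}$$

*are dense in $\mathcal L^p$. In the case of $b_n$, inequality (3) holds on a dense open subset of $\mathcal L^p$, and therefore for a dense set of polynomials.*

The proof is given in Appendix C. Three cases are worth stating.

- If $\delta_n=n^{-1/2}$, then $v_n=1$ for every $p$. Root-$n$ consistent variance estimation, even for continuous variables only, is incompatible with a variance $o(n^{-1})$ for all smooth variables. The variance rate of CBD thus cannot be improved without losing their rate for the variance estimator.
- If $\delta_n=1$ and $p=4$, the bound is $n^{-3/2}$. It follows from asymptotic normality alone, or from ratio-consistent variance estimation alone.
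- If $p=2$, the bound is $n^{-1}$. A central limit theorem for all square-integrable variables already forces the rate of independent sampling.

### 4.2 Two-stage designs

Proposition 2 does not say which smooth variables are subject to the bound. For two-stage designs, almost all sinusoids are.

**Proposition 3.** *Let $\mathcal F=[0,1]^d$ and $2\le p\le\infty$. Suppose that (SD1)–(SD2) hold, and that $T_n(\rho)/\sqrt{V_n(\rho)}$ converges in law to $\mathcal N(0,1)$ for every non-constant $\rho\in\mathcal L^p$. Let $\Lambda$ be the set of non-zero $\ell\in\mathbb Z^d$ for which the variable $\cos(2\pi\ell^\top x)$ has $V_n=o(n^{-2+2/p})$. Then*

$$\#(\Lambda\cap[-R,R]^d)=o(R^d)\qquad\text{as }R\to\infty .$$

The proof is given in Appendix D.

### 4.3 Designs that violate the bound

**Proposition 4.** *Suppose that (SD1) holds and that $2\le p\le\infty$.*

*(i) Suppose that $V_n(\rho)=o(n^{-2+2/p})$ for every smooth $\rho$. Then for each $\rho$ in a dense $G_\delta$ subset of $\mathcal L^p$, every infinitely divisible law with mean zero and variance one is a subsequential limit of $T_n(\rho)/\sqrt{V_n(\rho)}$.*

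*(ii) Let $I_n$ be closed intervals computed from the data in any measurable way. Suppose that their length is $o_P(n^{-1+1/p})$ for every smooth $\rho$. Then $\liminf_nP(\tau_\rho\in I_n)=0$ for some non-constant $\rho\in\mathcal L^p$.*

The proof is given in Appendix E. Part (ii) does not involve the HT estimator. For $p=4$, it shows that model-assisted or other nonlinear methods cannot give intervals of length $o_P(n^{-3/4})$ for all smooth variables and remain valid on $\mathcal L^4$.

## 5 A two-stage design that attains the bound

Let $d\ge2$ and $n=8G$. Let $L\ge4$ be an integer, which may depend on $n$. Order the territory along a Hilbert curve filling a cube that contains it, as in He and Owen (2016). Cut the territory in this order into $N_I=2GL$ PSUs of equal measure, and form $2G$ *blocks* of $L$ consecutive PSUs.

The blocks are then paired across the territory. Put $q=\lfloor\sqrt G\rfloor$. Define a permutation $s$ of $\{1,\dots,G\}$ by $s(1+iq+j)=1+jq+i$ for $0\le i,j<q$, and by $s(g)=g$ for $g>q^2$. *Group* $g$ consists of blocks $g$ and $G+s(g)$.

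Given $v\in[0,1]$, proceed independently in each group.

1. With probability $1-v$, select two PSUs in each of the two blocks, by independent simple random sampling without replacement.
2. Otherwise, select four of the $2L$ PSUs of the group by simple random sampling without replacement.
3. Draw two independent uniform points $x_{i1},x_{i2}$ in each selected PSU.

We have $\pi_{Ii}=2/L$ and $\pi_n(x)=n$. Under either option, the ratio $\pi_{Iij}/(\pi_{Ii}\pi_{Ij})$ equals $1$, $L/(2L-2)$ or $3L/(4L-2)$. Hence

$$\tfrac12\,\pi_{Ii}\pi_{Ij}\le\pi_{Iij}\le\pi_{Ii}\pi_{Ij}.\tag{4}$$

The design satisfies (SD1)–(SD2), as well as conditions (FS1), (FS3) and (SS1) of CBD. It does not satisfy their weak dependence condition (FS2).

We use the ordinary unbiased Yates–Grundy (YG) estimator (Särndal et al., 1992, Chapter 4; CBD, Appendix A.2). With $\hat z_i=\{\rho(x_{i1})+\rho(x_{i2})\}/n$, it reads

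$$\hat V_{YG}=\sum_{i<j\in S_I}\left(\frac{\pi_{Ii}\pi_{Ij}}{\pi_{Iij}}-1\right)(\hat z_i-\hat z_j)^2+\sum_{i\in S_I}\frac{\pi_{Ii}}{n^2}\{\rho(x_{i1})-\rho(x_{i2})\}^2.\tag{5}$$

### 5.1 Estimators of totals

**Proposition 5.** *Let $4\le p\le\infty$, with $\delta_n\to0$ if $p=\infty$. Use the design above with $v=v_n$, and take $\hat V=\hat V_{YG}$. Then (AC) holds for both $D_n$ and $RS_n$. Inequality (3) holds for every non-constant $\rho\in\mathcal L^2$. For every Lipschitz $\rho$,*

$$V_n(\rho)=O\!\left(v_n/n+n^{-1-2/d}\right).\tag{6}$$

*If $v_n\to0$, then $V_n(\rho)=o(n^{-1})$ for every $\rho\in\mathcal L^2$.*

The proof is given in Appendix F. Since $v_n\ge n^{-1+2/p}$, the order in (6) matches the lower bound (3) whenever $1/2-1/p\le1/d$. This covers every $p\ge4$ in the plane, and $p=4$ for $d\le4$.

The second option of the design adds variance on purpose. The amount added is just enough to prevent a few large values of $\rho$ from dominating the error.

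### 5.2 Plug-in estimators

Let $\theta=g(\boldsymbol\tau)$ and $\hat\theta=g(\hat{\boldsymbol\tau})$, where $\boldsymbol\tau$ is the total of a vector variable $\boldsymbol\rho$. Write $l=\nabla g(\boldsymbol\tau)^\top\boldsymbol\rho$ and $\hat l=\nabla g(\hat{\boldsymbol\tau})^\top\boldsymbol\rho$.

**Proposition 6.** *In the setting of Proposition 5, suppose that the components of $\boldsymbol\rho$ belong to $\mathcal L^p$, that $\nabla g$ is Lipschitz near $\boldsymbol\tau$, and that $l$ is non-constant. Then $\hat V_{YG}(\hat l)/V_n(l)\to1$ in probability, and $(\hat\theta-\theta)/\hat V_{YG}(\hat l)^{1/2}$ converges in law to $\mathcal N(0,1)$.*

The proof is given in Appendix G.

## 6 Application to forest inventory

Consider a square territory surveyed with circular plots, as in the simulation study of CBD. The variable is then a finite linear combination of indicators of discs, which we take to be non-constant.

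Choose $v=n^{-1/2}$, which corresponds to $p=4$ and $\delta_n=1$. Each block has area $4/n$ and diameter $O(n^{-1/2})$, so $O(\sqrt n)$ blocks meet the boundary of a disc. A group has zero error unless it contains such a block or uses the second option, and its error is always $O(n^{-1})$. Together with (3), this shows that the variance is of exact order $n^{-3/2}$. The same design gives asymptotically exact confidence intervals for every non-constant variable with a fourth moment.

The choice $v=0$ gives ordinary stratified sampling, for which $V_n=O(n^{-2})$ for smooth variables. Propositions 2 and 4 then apply for every finite $p$. No variance estimator is ratio-consistent for all non-constant variables in $\mathcal L^p$. Moreover, for some fixed $\rho\in\mathcal L^p$, the coverage of the normal interval based on (5) tends to zero along a subsequence.

## 7 Conclusion

Under (SD1) and a fourth moment condition, the variance rate for smooth variables multiplied by the error rate of the inference is at least of order $n^{-3/2}$. The rates of CBD lie at one end of this trade-off. In dimensions two to four, one family of two-stage designs attains all of it.

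We do not claim that the bound is sharp when $p<4$ or when $1/2-1/p>1/d$. The error $D_n$ is a supremum over confidence levels, so corrections tailored to a single level are limited only by Proposition 4(ii). The trade-off is also open when validity is required only on a Hölder class.

## Appendix A. Preliminary results

Assumption (SD1) is in force throughout the appendices. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### A.1 Two known inequalities

Let $B_+$ be binomial with parameters $(n,\varepsilon)$, and suppose that $\sigma^2=n\varepsilon(1-\varepsilon)\ge25$. For every integer $j$, with $x=(j+\frac12-n\varepsilon)/\sigma$,

$$\left|P(B_+\le j)-\Phi(x)-\frac{1-2\varepsilon}{6\sigma}(1-x^2)\phi(x)\right|\le\frac{C_U}{\sigma^2},\tag{7}$$

where $C_U$ is an absolute constant (Uspensky, 1937, Chapter VII).

Let $\omega_1,\dots,\omega_G$ be independent. Let $\xi_g$ be a centered function of $\omega_g$, with $\sum_gE\xi_g^2=1$, and put $W=\sum_g\xi_g$. Let $U$ be a function of all the $\omega$'s, and let $U_g$ be a function of those other than $\omega_g$. Theorem 2.1 of Chen and Shao (2007) gives

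$$\sup_z|P(W+U\le z)-\Phi(z)|\le6.1\sum_gE|\xi_g|^3+E|WU|+\sum_gE|\xi_g(U-U_g)|.\tag{8}$$

### A.2 Independent marks

In this subsection $n$ is fixed. Let $\mathbf B=(B_1,\dots,B_n)$ be i.i.d. *marks*, independent of $X$, with values in a finite subset of $[-1,1]$. Put $\varepsilon=P(B_1\ne0)>0$. For a function $\chi$, write $\chi(X)=(\chi(X_1),\dots,\chi(X_n))$.

**Lemma 1.** *There are deterministic smooth functions $\chi_l$ with $|\chi_l|\le1$ such that*

$$E\,\Psi(X,\chi_l(X))\to E\,\Psi(X,\mathbf B)\qquad\text{as }l\to\infty,$$

*for every measurable $\Psi$ dominated by an integrable function of $X$. In particular, $|\{\chi_l\ne0\}|\to\varepsilon$ and $\int_{\mathcal F}\chi_l\to EB_1$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $1/l$. Let $s_l$ be the random step function whose values on the cubes are independent copies of $B_1$. For a possible value $\beta$ of $\mathbf B$ and a bounded measurable $g$, put

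$$Z_l=E_X\left[g(X)\left(\mathbf 1\{s_l(X)=\beta\}-P(\mathbf B=\beta)\right)\right].$$

Write $Z_l^2$ as an expectation over $X$ and an independent copy $X'$, and average over $s_l$ first. This average is bounded, and it vanishes when the $2n$ points lie in distinct cubes. The $2n$ points are almost surely distinct, by (SD1) and because each point has a density. Dominated convergence gives $EZ_l^2\to0$.

Take a countable family of bounded functions $g$ that is dense in $L^1$ of the law of $X$. Along a subsequence, $Z_l\to0$ almost surely for all these $g$ and all $\beta$. Fix a realization for which this holds. The convergence extends to every integrable $g$ by density. Taking $g=\Psi(\cdot,\beta)$ and summing over $\beta$ proves the claim for $s_l$.

Now multiply $s_l$ by a smooth cutoff inside each cube that meets $\mathcal F$, changing it on a set of measure at most $1/l$. The sample hits this set with probability at most $C_0n/l$, so the limit is unchanged. For the last assertions, take $\Psi(x,\beta)=\sum_k\mathbf 1\{\beta_k\ne0\}/\pi_n(x_k)$ and $\Psi(x,\beta)=\sum_k\beta_k/\pi_n(x_k)$. ∎

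Let $\rho\in\mathcal L^2$ and $a\in\mathbb R$, and let $w$ be smooth with $0\le w\le C_0n$. The *marked data* are the pairs $(X_k,\rho(X_k)+aw(X_k)B_k)$. Define

$$T^w=T_n(\rho)+a\left\{\sum_k\frac{w(X_k)B_k}{\pi_n(X_k)}-EB_1\int_{\mathcal F} w\right\},\qquad T^*=T_n(\rho)+a\sum_k(B_k-EB_k).$$

The two terms of $T^*$ are independent, and the law of the second does not depend on the design.

**Lemma 2.** *Put $h_l=aw\chi_l$. As $l\to\infty$:*

1. *the probability of any event defined by the data under $\rho+h_l$ tends to its probability under the marked data;*
2. *$T_n(\rho+h_l)\to T^w$ in law, and $V_n(\rho+h_l)\to\operatorname{Var}T^w$;*
3. *$\limsup|\{h_l\ne0\}|\le\varepsilon$ and $\limsup\|h_l\|_p\le|a|C_0n\,\varepsilon^{1/p}$.*

*Moreover, $T^w\to T^*$ in mean square along a sequence of functions $w$ that depends only on the design.*

*Proof.* The three statements follow from Lemma 1. For the second, note that $|\hat\tau_{\rho+h_l}|\le|\hat\tau_\rho|+|a|nC_0/c_0$, which is square integrable. For the last assertion, mollify $\pi_n\mathbf 1_{\mathcal F}$ to obtain functions $w$ converging to $\pi_n$ almost everywhere on $\mathcal F$, and use dominated convergence. ∎

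### A.3 A complete metric

An arbitrary variance estimator need not be continuous in the observed values. We therefore use the metric

$$\Delta(\rho,\rho')=\|\rho-\rho'\|_p+|\{\rho\ne\rho'\}| .$$

Let $\mathcal X$ be the $\Delta$-closure of the smooth variables in $\mathcal L^p$.

**Lemma 3.** *The space $(\mathcal X,\Delta)$ is complete. For fixed $n$, the map $T_n$ is continuous from $\mathcal L^p$ to $L^2(P)$. For $t\ge0$, the set $\{b_n\le t\}$ is closed for $\|\cdot\|_p$. The sets $\{R_n\le t\}$ and $\{\rho:P(\tau_\rho\in I_n)\ge t\}$ are closed for $\Delta$.*

*Proof.* A $\Delta$-Cauchy sequence $\rho_j$ has a limit $\rho$ in $\mathcal L^p$, and a subsequence converges almost everywhere. Fatou's lemma along this subsequence gives $|\{\rho_j\ne\rho\}|\le\liminf_i|\{\rho_j\ne\rho_i\}|$, which proves completeness.

The continuity of $T_n$ follows from $E\hat\tau_\rho^2\le n\int\rho^2/\pi_n\le\|\rho\|_2^2/c_0$. If $\Delta(\rho_j,\rho)\to0$, the data under $\rho_j$ and $\rho$ also coincide with probability tending to one. Thus $|\hat V-V_n|-tV_n$ and the distance from the total to $I_n$ converge in probability. Finally, $P(Y>0)$ is lower semicontinuous under convergence in law of $Y$. This gives the three closure statements. ∎

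## Appendix B. Proof of Proposition 1

Let $\bar m\in[m,m+1)$ belong to $\mathbb Z+\frac12$. Put $\varepsilon=\bar m/n$, so that $\varepsilon<2m/n\le\frac14$, and put $\sigma^2=\bar m(1-\varepsilon)$. For $m_0$ large enough, $25\le\sigma^2\le2m$.

Write $T_0=T_n(\rho)$ and $a_0=r/(2C_0n\varepsilon^{1/p})$. Choose $a\in[a_0/2,a_0]$ such that $P(T_0/a\in\mathbb Z+\frac12)=0$. This excludes only countably many values of $a$. By (2),

$$V_n(\rho)\le16\kappa a^2\bar m\le a^2\sigma^2/8.\tag{9}$$

We use Bernoulli marks with parameter at most $\varepsilon$, and the coefficient $a$ or $-a$. By Lemma 2, the functions $h_l$ eventually satisfy the required bounds on norm and support.

*Median bias.* Let $B_+$ be binomial $(n,\varepsilon)$ and independent of $T_0$, and put $T^\pm=T_0\pm a(B_+-\bar m)$. Neither variable has an atom at zero. Let $J$ be the integer nearest to $-T_0/a$, and let $x=J/\sigma$. Conditionally on $T_0$,

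$$P(T^+\le0)=P(B_+\le\bar m+J-\tfrac12),\qquad P(T^-\le0)=1-P(B_+\le\bar m-J-\tfrac12).$$

Apply (7) to both expressions. The normal terms cancel in the difference, so that

$$P(T^+\le0)-P(T^-\le0)\ge\frac{1-2\varepsilon}{3\sigma}E\{(1-x^2)\phi(x)\}-\frac{2C_U}{\sigma^2}.$$

By (9), $Ex^2\le2V_n(\rho)/(a\sigma)^2+1/(2\sigma^2)\le\frac13$. Also $(1-x^2)\phi(x)\ge\phi(0)(1-\frac32x^2)$ for all real $x$. The difference is therefore at least

$$\frac{\phi(0)}{12\sigma}-\frac{2C_U}{\sigma^2}\ge\frac1{40\sigma},$$

provided that $m_0$ is large enough. Hence $P(T^+<0)$ or $P(T^->0)$ is at least $\frac12+1/(80\sigma)$, which exceeds $\frac12+\kappa m^{-1/2}$. By Lemma 2, this strict inequality also holds for $T_n(\rho+h_l)$, with a suitable $w$ and large $l$.

*Variance estimation.* Compare the mark parameters $\varepsilon$ and $\varepsilon'=\varepsilon\{1-1/(4\sqrt{\bar m})\}$. Let $V^*$ and $V^{**}$ be the corresponding variances of $T^*$. We have $V^*\le2a^2\bar m$ by (9), and

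$$V^*-V^{**}=a^2n(\varepsilon-\varepsilon')(1-\varepsilon-\varepsilon')\ge a^2\sqrt{\bar m}/8 .$$

The midpoint $\bar V$ of these two variances therefore satisfies

$$(1+\kappa m^{-1/2})V^{**}<\bar V<(1-\kappa m^{-1/2})V^*.\tag{10}$$

Fix $w$ such that (10) remains true for the two variances of $T^w$.

The Kullback–Leibler divergence between the two laws of $\mathbf B$ is at most $n(\varepsilon-\varepsilon')^2/\{\varepsilon(1-\varepsilon)\}\le1/12$. By Pinsker's inequality, the two laws of the marked data are within $1/4$ in total variation. Consequently

$$P_\varepsilon(\hat V\le\bar V)+P_{\varepsilon'}(\hat V>\bar V)\ge\tfrac34 .$$

One of these probabilities exceeds $1/3$. Apply Lemma 2 with the corresponding parameter. For large $l$, (10) gives $R_n(\rho+h_l)>\kappa m^{-1/2}$. ∎

## Appendix C. Proof of Proposition 2

Take a non-constant smooth variable, and an arbitrarily small open ball $\mathcal O$ of $\mathcal X$ around it that contains no constant. For $J\ge1$, define

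$$F_J=\left\{\rho\in\mathcal X:\ e_n(\rho)\le\min(\kappa m_0^{-1/2},J\delta_n)\ \text{ for all }n\ge J\right\}.$$

These sets are closed by Lemma 3, and they cover $\mathcal O$ by (AC). By Baire's theorem, some $F_J\cap\mathcal O$ contains a ball. We may take its center $\rho$ to be smooth and its radius to be $3r$, with $r\le\frac14$. Put

$$m_n=\max\left\{m_0,\ \min(r/2,\kappa^2/J^2)\,\delta_n^{-2}\right\}.$$

Since $\delta_n^{-2}\le n$, for large $n$ we have

$$m_n\le rn/2\le n/8\qquad\text{and}\qquad\kappa m_n^{-1/2}\ge\min(\kappa m_0^{-1/2},J\delta_n).$$

Suppose that (2) held for such an $n\ge J$, with $m=m_n$. Proposition 1 would give a smooth $h$ with $\Delta(\rho+h,\rho)\le2r$ and $\rho+h\notin F_J$, a contradiction. Hence, for all large $n$,

$$V_n(\rho)>\frac{\kappa r^2}{C_0^2n}\left(\frac{m_n}n\right)^{1-2/p}\ge c\,\frac{v_n}n .$$

Non-constant smooth variables are dense in $\mathcal L^p$, so the first assertion follows.

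For $e_n=b_n$, the same argument applies in $(\mathcal L^p,\|\cdot\|_p)$, where the corresponding sets $F_J$ are closed. It gives (3) at every interior point of every $F_J$. These points form a dense open set. ∎

## Appendix D. Proof of Proposition 3

Let $\Lambda_R=\Lambda\cap[-R,R]^d$. Suppose that $\#\Lambda_R\ge cR^d$ along a sequence $R\to\infty$, and put

$$h_R(x)=\frac1{\#\Lambda_R}\sum_{\ell\in\Lambda_R}\cos(2\pi\ell^\top x).$$

Then $\int h_R=0$, $|h_R|\le1$ and $\|h_R\|_2^2=1/\#\Lambda_R$. Moreover $h_R\ge\frac12$ on $[0,1/(6dR)]^d$. Therefore

$$\|h_R\|_2^2\le CR^{-d},\qquad\|h_R\|_4^4\ge cR^{-d},\qquad\|h_R\|_p\le CR^{-d/p}.$$

Take $n\sim\eta R^d$, where $\eta>0$ is small and will be fixed below. Until then, no constant depends on $\eta$.

*A rare event carries a fixed share of the variance.* Let $\zeta_i$ be the sum of $nh_R(x)/\pi_n(x)$ over the $k$ points of $u_i$. Then $Y=nT_n(h_R)=\sum_{i\in S_I}\zeta_i$ and $|\zeta_i|\le k/c_0$. Each summand $\xi$ of $\zeta_i$ satisfies $\xi=E(\zeta_i\mid\xi)-(1-1/k)E\zeta_i$, so $E\xi^4\le16E\zeta_i^4$. It follows that

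$$\sum_i\pi_{Ii}E\zeta_i^2\le C\eta,\qquad\sum_i\pi_{Ii}E\zeta_i^4\ge c\eta.\tag{11}$$

Put $\mu=\sum_i\pi_{Ii}P(|\zeta_i|>t)$. The second sum in (11) is at most $Ct^2\eta+(k/c_0)^4\mu$. For a small fixed $t>0$, this and Markov's inequality give $c\eta\le\mu\le C\eta$.

Let $W=\sum_{i\in S_I}\operatorname{sign}(\zeta_i)\mathbf 1\{|\zeta_i|>t\}$. Then $P(W\ne0)\le\mu$. By (SD2), $EW^2\le\mu+\mu^2\le2\mu$ for small $\eta$. Since $\sum_j\pi_{Ij}E\zeta_j=0$,

$$E(Y\mid i\in S_I,\zeta_i)=\zeta_i-\sum_j\gamma_{ij}E\zeta_j,$$

where $\gamma_{ii}=\pi_{Ii}$ and $\gamma_{ij}=\pi_{Ij}-\pi_{Iij}/\pi_{Ii}$ for $j\ne i$. By (SD2), $0\le\gamma_{ij}\le\pi_{Ij}$ and $\sum_j\gamma_{ij}=1$. Jensen's inequality and (11) give $|\sum_j\gamma_{ij}E\zeta_j|\le\sqrt{C\eta}\le t/2$ for small $\eta$. Thus $E(YW)\ge t\mu/2$, and the Cauchy–Schwarz inequality yields

$$E(Y^2\mathbf 1\{W\ne0\})\ge t^2\mu/8\ge c\eta.\tag{12}$$

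On the other hand,

$$EY^2=\sum_{i<j}(\pi_{Ii}\pi_{Ij}-\pi_{Iij})(E\zeta_i-E\zeta_j)^2+\sum_i\pi_{Ii}\operatorname{Var}\zeta_i\le2\sum_i\pi_{Ii}E\zeta_i^2\le C\eta .$$

So there is $c_1>0$ such that $E\min(Y^2/EY^2,K)\le1-c_1+KC\eta$ for every $K>0$. Choose $K$ such that $E\min(Z^2,K)>1-c_1/4$ for a standard normal $Z$. Then fix $\eta$ such that $KC\eta<c_1/4$.

*Construction of a fixed variable.* Let $\mathcal H$ be the closed span in $\mathcal L^p$ of the cosines with frequency in $\Lambda$. Let $\mathcal G_J$ be the set of $\rho\in\mathcal H$ such that, for some $n\ge J$,

$$V_n(\rho)>0\qquad\text{and}\qquad E\min\{T_n(\rho)^2/V_n(\rho),K\}<1-c_1/2 .$$

This set is open by Lemma 3. To see that it is dense, take a finite combination $\rho$ of these cosines and $r>0$. The perturbation $rR^{d/p}h_R$ has norm at most $Cr$. By (12), its variance is at least of order $n^{-2+2/p}$, while $V_n(\rho)=o(n^{-2+2/p})$. The standardized error of $\rho+rR^{d/p}h_R$ therefore differs from $Y/\sqrt{EY^2}$ by $o(1)$ in mean square. So this variable belongs to $\mathcal G_J$ for large $R$.

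By Baire's theorem, some $\rho$ belongs to every $\mathcal G_J$. It is non-zero with total zero, hence non-constant. Its standardized error does not converge to $\mathcal N(0,1)$, a contradiction. ∎

## Appendix E. Proof of Proposition 4

(i) Consider the standardized laws $Q$ of finite sums $\sum_j\beta_jN_j$. Here the $N_j$ are independent Poisson variables with rational means $\lambda_j>0$, and the $\beta_j$ are distinct non-zero rationals in $[-1,1]$.

By Kolmogorov's representation, an infinitely divisible law with mean zero and variance one has characteristic exponent $\int(e^{itx}-1-itx)x^{-2}K(dx)$ for a probability measure $K$. Approximating $K$ by finitely supported measures shows that the laws $Q$ are weakly dense in this class. It is thus enough to obtain each $Q$ as a subsequential limit.

Let $\mathcal G_{Q,J}$ be the set of $\rho\in\mathcal L^p$ such that, for some $n\ge J$, we have $V_n(\rho)>0$ and the standardized error is at Lévy distance less than $1/J$ from $Q$. This set is open by Lemma 3.

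To prove density, fix a smooth $\rho$ and $r>0$. Use marks equal to $\beta_j$ with probability $\lambda_j/n$, and to zero otherwise. Then $\varepsilon=\sum_j\lambda_j/n$, and $a=r/(2C_0n\varepsilon^{1/p})$ is of exact order $n^{-1+1/p}$. By assumption, $T_n(\rho)/a\to0$ in mean square. The Poisson limit theorem shows that $T^*/\sqrt{\operatorname{Var}T^*}$ converges in law to $Q$. For a large $n$, Lemma 2 gives $h$ with $\|h\|_p\le r$ and $\rho+h\in\mathcal G_{Q,J}$. Baire's theorem applies to the countable intersection of these sets.

(ii) Let $\mathcal G_J$ be the set of $\rho\in\mathcal X$ such that $P(\tau_\rho\in I_n)<3/J$ for some $n\ge J$. It is open by Lemma 3.

Fix a smooth $\rho$ and $r>0$, and put $\varepsilon_n=1/(JC_0n)$. Lemma 1, with Bernoulli marks of parameter $\varepsilon_n/2$, gives a smooth $\chi$ with $|\chi|\le1$, $|\{\chi\ne0\}|\le\varepsilon_n$ and $\int_{\mathcal F}\chi\ge\varepsilon_n/3$. Define

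$$\rho_j=\rho+(j/J)\,r\varepsilon_n^{-1/p}\chi,\qquad j=1,\dots,J.$$

Then $\Delta(\rho_j,\rho)\le r+\varepsilon_n$, and the totals of the $\rho_j$ are at least $cn^{-1+1/p}$ apart. The interval computed under $\rho$ contains at most one of them, with probability tending to one. So for some $j$ it contains $\tau_{\rho_j}$ with probability at most $1/J+o(1)$.

The data under $\rho_j$ and $\rho$ differ with probability at most $C_0n\varepsilon_n=1/J$. Hence $\rho_j\in\mathcal G_J$ for large $n$, and $\mathcal G_J$ is dense. By Baire's theorem, $\bigcap_J\mathcal G_J$ is dense in $\mathcal X$, so it contains a non-constant variable. ∎

## Appendix F. Proof of Proposition 5

Write $v=v_n$ and $V=V_n(\rho)$. Constants may depend on $\rho$ and $p$. Let $S_g$ be the set of eight points drawn in group $g$, and let $Y_g$ be the error in the estimated total of this group. It has mean zero under each of the two options.

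In (5), pairs from different groups have coefficient zero. Hence $T_n(\rho)=\sum_gY_g$ and $\hat V_{YG}=\sum_g\hat V_g$, where the pairs $(Y_g,\hat V_g)$ are independent and $E\hat V_g=EY_g^2$. By (4), $\hat V_g\ge0$.

*Upper bound on the variance.* The Hilbert curve is measure preserving up to scale, almost everywhere one-to-one, and Hölder continuous with exponent $1/d$. The blocks lie in the images of non-overlapping intervals. Their diameters $r_1,\dots,r_{2G}$ therefore satisfy $\sum_br_b^d\le C$, and Hölder's inequality gives $\sum_br_b^2\le Cn^{1-2/d}$.

If $\rho$ is Lipschitz, then $|Y_g|\le C(r_g+r_{G+s(g)})/n$ under the first option and $|Y_g|\le C/n$ under the second. This proves (6), and the same bound holds for any $v\in[0,1]$.

For every $\rho\in\mathcal L^2$, the Cauchy–Schwarz inequality within groups gives $nV\le8\|\rho\|_2^2$. If $v\to0$, approximation by Lipschitz variables then gives $nV\to0$.

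*Lower bound on the variance.* Let $\bar\rho_b$ be the mean of $\rho$ on block $b$. Under the second option, the number $H$ of PSUs selected in the first block of a group has variance $(2L-4)/(2L-1)\ge\frac12$. Moreover,

$$E(Y_g\mid H)=\frac2n(H-2)(\bar\rho_g-\bar\rho_{G+s(g)}).$$

Consequently

$$V\ge\frac v{4n}\,\Gamma_G(\rho)^2,\qquad\text{where}\quad\Gamma_G(\rho)^2=\frac1G\sum_{g=1}^G(\bar\rho_g-\bar\rho_{G+s(g)})^2 .$$

Map each point of $\mathcal F$ to the measure of the part of $\mathcal F$ that precedes it on the curve. This identifies $\mathcal F$ with $[0,1]$ up to null sets, and the blocks become intervals of length $1/(2G)$. For $g=1+iq+j$, we have $(g/G,s(g)/G)=(i/q,j/q)+O(1/q)$. So, for $\rho$ continuous on $[0,1]$,

$$\Gamma_G(\rho)^2\to4\int_0^{1/2}\!\int_{1/2}^1\{\rho(t)-\rho(t')\}^2\,dt'\,dt .$$

Since $\Gamma_G$ is a seminorm bounded by $2\|\cdot\|_2$, this limit extends to all of $\mathcal L^2$. It is positive unless $\rho$ is constant, which proves (3). From now on $\rho$ is non-constant, so $V\ge cv/n$ for large $n$.

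*Fourth moments.* Define

$$M_g(\rho)=\sum_{x\in S_g}|\rho(x)|+E\sum_{x\in S_g}|\rho(x)|,\qquad Q_g=Y_g^2+\hat V_g,\qquad\lambda_n^2=V^{-2}\sum_gEQ_g^2 .$$

By (4) and (5), $0\le Q_g\le CM_g(\rho)^2/n^2$. Also $\sum_gEQ_g=2V$.

If $p=\infty$, these facts give $\lambda_n^2\le C/(n^2V)\le C/(nv)=C\delta_n^2$.

If $p<\infty$, we have $\sum_gEM_g(\rho)^p\le Cn\|\rho\|_p^p$, with $C$ depending only on $p$. For $K>0$, put $\rho^K=\rho\mathbf 1\{|\rho|>K\}$. Then $M_g(\rho)\le16K+M_g(\rho^K)$, so $M_g(\rho)>32K$ implies $M_g(\rho)\le2M_g(\rho^K)$. Splitting on this event and using $p\ge4$, we obtain

$$\sum_gEQ_g^2\le C\,\frac{K^2V}{n^2}+C\,\frac{K^{4-p}}{n^3}\|\rho^K\|_p^p .$$

Take $K=tv^{-1/(p-2)}$ with $t>0$. By (1), $\delta_n^2=n^{-1}v^{-p/(p-2)}$. Hence

$$\lambda_n^2\le C\delta_n^2\left(t^2+t^{4-p}\|\rho^K\|_p^p\right).$$

The choice $t=1$ gives $\lambda_n=O(\delta_n)$. Along any subsequence on which $\delta_n$ stays away from zero, we have $v\to0$ and $K\to\infty$. There, $\limsup\lambda_n^2\le Ct^2$ for every $t>0$. In all cases, therefore,

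$$\lambda_n\to0\qquad\text{and}\qquad\lambda_n=O(\delta_n).\tag{13}$$

By independence, $RS_n(\rho)\le\lambda_n$. This proves (AC) for $RS_n$.

*Normal approximation.* Assume that $\lambda_n\le1$. Put

$$\xi_g=Y_g/\sqrt V,\qquad\eta_g=(\hat V_g-E\hat V_g)/V,\qquad W=\sum_g\xi_g,\qquad Z=\sum_g\eta_g .$$

Both $\sum_gE\xi_g^4$ and $\sum_gE\eta_g^2$ are at most $\lambda_n^2$. It follows that $\sum_gE|\xi_g|^3\le\lambda_n$ and $EW^4\le4$.

The function $\psi(u)=\{\max(1+u,\frac12)\}^{-1/2}-1$ is $2$-Lipschitz and vanishes at zero. Let $U=W\psi(Z)$ and $U_g=(W-\xi_g)\psi(Z-\eta_g)$. Then $T_n(\rho)/\hat V_{YG}^{1/2}=W+U$ outside the event $\{Z<-\frac12\}$, whose probability is at most $4\lambda_n^2$.

We have $E|WU|\le2E(W^2|Z|)\le4\lambda_n$, and

$$|U-U_g|\le2|\xi_g|\left(|Z-\eta_g|+|\eta_g|\right)+2|W-\xi_g|\,|\eta_g| .$$

Independence and the Cauchy–Schwarz inequality give

$$\sum_gE|\xi_g(U-U_g)|\le2(\lambda_n+\lambda_n^2+\lambda_n)\le6\lambda_n .$$

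By (8), $D_n(\rho)\le21\lambda_n$. Together with (13), this proves (AC) for $D_n$. ∎

## Appendix G. Proof of Proposition 6

By Appendix F, each component of $\boldsymbol\rho$ has $V_n=O(n^{-1})$. Therefore $\hat\theta-\theta=T_n(l)+O_P(n^{-1})$.

For a given sample, $\hat V_{YG}^{1/2}$ is a seminorm of the variable. On each component of $\boldsymbol\rho$ it is $O_P(n^{-1/2})$, by unbiasedness. Since $\nabla g(\hat{\boldsymbol\tau})-\nabla g(\boldsymbol\tau)=O_P(n^{-1/2})$, we obtain

$$\hat V_{YG}(\hat l)^{1/2}=\hat V_{YG}(l)^{1/2}+O_P(n^{-1}).$$

By (3), $n^2V_n(l)\ge cnv_n\to\infty$, so both remainders are $o_P\{V_n(l)^{1/2}\}$. Proposition 5 applied to $l$ and Slutsky's theorem complete the proof. ∎
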